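\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=black, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bmu}{\boldsymbol{\mu}_{EC}}
\newcommand{\pavg}{p_{\mathrm{avg}}}

\title{\bfseries A Short Proof of Strong Balance under Covariate-Adaptive Enrollment}
\author{Claude}
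\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-adaptive enrollment uses a biased coin to steer a single-arm trial toward the covariate means of an external control. Xin, Fang, Huang, Yoshida and Ma proved that its cumulative imbalance after $N$ candidates is $O_p(1)$, and is $O(\log N)$ almost surely for bounded covariates. Their argument establishes Harris ergodicity, with separate constructions for continuous and discrete covariates. We give an elementary proof of the whole theorem in about a page. The ergodic theory is replaced by one inequality, which compares a truncated second moment of the imbalance with the same quantity one step earlier at a higher truncation level. Boundedness in probability follows under a finite second moment, with an explicit tail bound for every $N$ and with no density or lattice assumption.
\end{abstract}

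\section{Introduction}

A single-arm trial (SAT) can be compared credibly with an external control (EC) only if differences between the two populations are accounted for. Weighting after the trial can do this, at a cost in effective sample size. \citet{xin2026} proposed to reduce the differences during screening. Their design, covariate-adaptive enrollment (CAE), adapts the biased coin of \citet{efron1971} to the decision whether to accept a candidate. Its main guarantee is strong balance \citep[Theorem~5.1]{xin2026}: after $N$ candidates, the enrolled covariate mean is within $O_p(N^{-1})$ of the external target.

The starting point is a negative drift for the squared imbalance. Summing the drift inequality bounds the imbalance on average over time, and the difficulty is to obtain a bound at each fixed time. \citet{xin2026} do so through convergence to stationarity, as is usual for covariate-adaptive randomization \citep{hu2012,ma2024}. They construct small sets from convolution densities in the continuous case, and petite sets from rational null vectors in the discrete case. They then check irreducibility and aperiodicity and apply the recurrence and ergodic theorems of \citet{meyn2009}.

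Irreducibility is known to be avoidable when more moments are available. For adapted processes with negative drift, \citet{hajek1982} gives time-uniform bounds under an exponential moment condition on the increments. \citet[Theorem~1]{pemantle1999} need conditional moments of some order above two, and use a last-exit decomposition, Burkholder's inequality and an analysis of large jumps. The closest results in trial design concern randomized arms. \citet[Theorem~2.5]{zhang2023} obtains $O_p(1)$ imbalance without irreducibility from moments of order above two, and the general non-Markovian criterion of \citet[Theorem~2.1]{fang2026} assumes an exponential moment. These results do not cover the CAE theorem, which assumes only two moments.

This note makes two contributions. First, we prove the balance theorem at full strength without Markov-chain theory, stopping times or maximal inequalities. The new step is a recursion for truncated second moments (Lemma~\ref{lem:tail}). It is an instance of the classical method of time-dependent Lyapunov functions \citep{kushner1967,douc2004}, though we know of no earlier use of this particular recursion. The drift computation is that of \citet{xin2026}. The bounded case follows the exponential argument of \citet{hajek1982}, as theirs does. Both are proved here in full. Second, the proof gives a finite-sample bound and removes the restrictions on the type of covariate distribution.

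Section~\ref{sec:design} recalls the design. Section~\ref{sec:theory} states the theorem and explains the argument, and Section~\ref{sec:discussion} discusses its scope. The appendix contains the complete proof.

\section{The Covariate-Adaptive Enrollment Rule}\label{sec:design}

Candidates arrive with i.i.d.\ feature vectors $\bx_1,\bx_2,\ldots\in\mathbb R^k$, distributed as $\bx$. For a fixed target $\bmu$, write $\bu_n=\bx_n-\bmu$ and $\bu=\bx-\bmu$. Let $Z_n\in\{0,1\}$ record whether candidate $n$ is enrolled, and let $\F_n=\sigma(\bx_i,Z_i:i\le n)$. The cumulative imbalance, the enrolled count and the enrolled mean satisfy
\begin{equation}\label{eq:mean}
  \bD_n=\sum_{i=1}^nZ_i\bu_i,\qquad
  m_n=\sum_{i=1}^nZ_i,\qquad
  \bar{\bx}_{SAT}^{(n)}-\bmu=\frac{\bD_n}{m_n}.
\end{equation}
Here $\bD_0=\boldsymbol 0$, and the mean may be defined arbitrarily while $m_n=0$.

Accepting candidate $n$ would add
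\[
  \delta_n=2\bD_{n-1}^\top\bu_n+\|\bu_n\|^2
\]
to the squared imbalance. The vector $\bx_n$ is independent of $\F_{n-1}$, and CAE accepts with probability
\[
  \phi_n=\Prob(Z_n=1\mid\F_{n-1},\bx_n)
  =\pavg-\frac{\Delta p}{2}\operatorname{sgn}(\delta_n),
\]
where
\begin{equation}\label{eq:feasible}
  \Delta p>0,\qquad
  p_{\min}:=\pavg-\Delta p/2>0,\qquad
  \pavg+\Delta p/2\le1.
\end{equation}
All conclusions below depend only on the law of the sequence $(\bx_n,Z_n)$. We may therefore take $Z_n=1\{\xi_n\le\phi_n\}$, where the $\xi_n$ are i.i.d.\ $\mathrm{Unif}(0,1)$ and independent of the features.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Strong Balance under a Second Moment}

Let $c_*=\inf_{\|\bv\|=1}\E|\bv^\top\bu|$.

\begin{assumption}[Moment and Drift Conditions]\label{ass:main}
\[
  \sigma^2:=\E\|\bu\|^2<\infty,\qquad
  \gamma:=\frac{\Delta p}{2}\,c_*-\pavg\|\E\bu\|>0.
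\]
\end{assumption}

\begin{theorem}[Strong Balance]\label{thm:balance}
Suppose that candidates are enrolled by CAE and that Assumption~\ref{ass:main} holds.
\begin{enumerate}
\item[(i)] For all $N\ge1$ and $t>0$,
\begin{equation}\label{eq:tail}
  \Prob(\|\bD_N\|\ge t)\le\frac{\sigma^2}{t^2}+\frac{\sigma^2}{\gamma t}.
\end{equation}
Hence $\|\bD_N\|=O_p(1)$ and $\bar{\bx}_{SAT}^{(N)}-\bmu=O_p(N^{-1})$.
\item[(ii)] If $\bx$ is bounded, then almost surely $\|\bD_N\|=O(\log N)$ and $\bar{\bx}_{SAT}^{(N)}-\bmu=O(N^{-1}\log N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:balance} contains Theorem~5.1 of \citet{xin2026}, because their hypotheses imply ours.
\begin{enumerate}
\item[(a)] They assume that $\bx$ either has a finite second moment and an $L^2$ density positive around $\bmu$, or has finitely many rational values with $\bmu$ rational. In both cases $\sigma^2<\infty$.
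\item[(b)] Their feasibility condition $0<\Delta p<2\min\{\pavg,1-\pavg\}$ implies \eqref{eq:feasible}.
\item[(c)] They place $\bmu$ in the interior of the convex hull of the support of $\bx$. The continuous function $\bv\mapsto\E|\bv^\top\bu|$ then has no zero on the unit sphere, so $c_*>0$. Their drift condition $\Delta p>2\pavg\|\E\bu\|/c_*$ is thus exactly $\gamma>0$.
\end{enumerate}
Provided Assumption~\ref{ass:main} holds, Theorem~\ref{thm:balance} also allows features with both continuous and categorical components, irrational targets for discrete features, and a largest acceptance probability equal to one.
\end{remark}

\subsection{From the Drift to a Bound at a Fixed Time}

Write $R_n=\|\bD_n\|$. The enrollment rule gives
\begin{equation}\label{eq:drift}
  \E(R_n^2\mid\F_{n-1})\le R_{n-1}^2-2\gamma R_{n-1}+\sigma^2,
  \qquad n\ge1.
\end{equation}
A large imbalance therefore tends to shrink by at least about $\gamma$ per candidate. This suggests comparing level $t$ at time $n$ with level $t+\gamma$ at time $n-1$. For the truncated moment $f_n(t)=\E\min\{1,R_n^2/t^2\}$, which dominates $\Prob(R_n\ge t)$, the comparison is
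\begin{equation}\label{eq:recursion}
  f_n(t)\le f_{n-1}(t+\gamma)+\frac{\sigma^2}{t^2}.
\end{equation}
Each step back in time raises the level by $\gamma$, so the errors $\sigma^2/(t+j\gamma)^2$ are summable. Their sum gives \eqref{eq:tail}. Appendix~\ref{app:proofs} proves \eqref{eq:drift} and \eqref{eq:recursion}.

\begin{remark}
The reason for truncating is that \eqref{eq:drift} alone does not bound even $\E R_N$ uniformly in $N$. The second example in Section~3 of \citet{pemantle1999} gives, for each $N$, a process that starts at zero, satisfies \eqref{eq:drift} with $\gamma=1$ and $\sigma^2=4$, and has $\E R_N$ of order $\log N$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Strong balance under CAE follows from the one-step inequality \eqref{eq:drift} and a positive acceptance rate. The dimension and the covariate distribution enter the tail bound only through $\sigma^2$ and $\gamma$. Lemma~\ref{lem:tail} does not use the Markov property, so it also applies to rules whose probabilities are updated during the trial, as long as \eqref{eq:drift} holds with fixed constants.

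This note concerns the balance theorem. The log-rank limit in \citet[Theorem~5.2]{xin2026} is a separate result that does not rely on balance. Their analysis of continuous endpoints expresses a limiting variance through the invariant distribution of the imbalance chain. Our proof neither needs nor constructs that distribution.

\appendix

\section{Supporting Proofs}\label{app:proofs}

\subsection{Drift of the Squared Imbalance}

\begin{lemma}\label{lem:drift}
Under CAE and Assumption~\ref{ass:main}, $R_n=\|\bD_n\|$ satisfies \eqref{eq:drift}.
\end{lemma}

\begin{proof}
The variable $R_n\le\sum_{i\le n}\|\bu_i\|$ is square integrable, and $R_n^2-R_{n-1}^2=Z_n\delta_n$. Since $|\delta_n|\ge2|\bD_{n-1}^\top\bu_n|-\|\bu_n\|^2$ and $\pavg+\Delta p/2\le1$,
\[
  \E(Z_n\delta_n\mid\F_{n-1},\bx_n)
  =\pavg\delta_n-\frac{\Delta p}{2}|\delta_n|
  \le2\pavg\bD_{n-1}^\top\bu_n-\Delta p\,|\bD_{n-1}^\top\bu_n|+\|\bu_n\|^2.
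\]
Average over $\bu_n$, which is independent of $\F_{n-1}$. The result is at most
\[
  (2\pavg\|\E\bu\|-\Delta p\,c_*)R_{n-1}+\sigma^2=-2\gamma R_{n-1}+\sigma^2.\qedhere
\]
\end{proof}

\subsection{Recursion for Truncated Second Moments}

\begin{lemma}\label{lem:tail}
Let $(R_n)$ be any nonnegative process adapted to a filtration $(\F_n)$, with $R_0=0$. If \eqref{eq:drift} holds for constants $\gamma>0$ and $0\le\sigma^2<\infty$, then $\Prob(R_N\ge t)\le\sigma^2/t^2+\sigma^2/(\gamma t)$ for all $N\ge1$ and $t>0$.
\end{lemma}

\begin{proof}
Put $r=R_{n-1}$ and $s=t+\gamma$. We claim that
\begin{equation}\label{eq:step}
  \E\bigl[\min\{1,R_n^2/t^2\}\mid\F_{n-1}\bigr]
  \le\min\{1,r^2/s^2\}+\sigma^2/t^2.
\end{equation}
If $r\ge s$, the right side is at least one and the claim holds. If $r<s$, then
\[
  r^2-2\gamma r\le r^2(1-2\gamma/s)\le r^2(1-\gamma/s)^2=r^2t^2/s^2,
\]
and the claim follows on dividing \eqref{eq:drift} by $t^2$.

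With $f_n(t)=\E\min\{1,R_n^2/t^2\}$, taking expectations in \eqref{eq:step} gives \eqref{eq:recursion} for every $t>0$. Iterating down to $f_0\equiv0$,
\[
  \Prob(R_N\ge t)\le f_N(t)
  \le\sum_{j=0}^{N-1}\frac{\sigma^2}{(t+j\gamma)^2}
  \le\frac{\sigma^2}{t^2}+\int_0^\infty\frac{\sigma^2\,dy}{(t+\gamma y)^2}
  =\frac{\sigma^2}{t^2}+\frac{\sigma^2}{\gamma t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:balance}}

\begin{proof}
Since $Z_i\ge1\{\xi_i\le p_{\min}\}$, the strong law of large numbers gives $\liminf_N m_N/N\ge p_{\min}>0$ almost surely. By \eqref{eq:mean}, each rate for the enrolled mean therefore follows from the corresponding rate for $R_N=\|\bD_N\|$.

Lemmas~\ref{lem:drift} and~\ref{lem:tail} give \eqref{eq:tail}. Its right side is free of $N$ and tends to zero as $t\to\infty$, which proves part (i).

For part (ii), choose $B\ge\gamma$ with $\|\bu\|\le B$ almost surely, so that $Y_n=R_n-R_{n-1}$ satisfies $|Y_n|\le B$. Set
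\[
  K=\sigma^2/\gamma,\qquad
  \alpha=\gamma/(4B^2),\qquad
  \rho=1-\alpha\gamma/4\in(0,1).
\]
On $\{R_{n-1}>K\}$, the inequality $2R_{n-1}Y_n\le R_n^2-R_{n-1}^2$ and \eqref{eq:drift} give $\E(Y_n\mid\F_{n-1})\le-\gamma/2$. As $|\alpha Y_n|\le1$ and $e^y\le1+y+y^2$ for $|y|\le1$, on this event
\[
  \E(e^{\alpha Y_n}\mid\F_{n-1})\le1-\alpha\gamma/2+\alpha^2B^2=\rho.
\]
On the complementary event, $R_n\le K+B$. Thus
\[
  \E e^{\alpha R_n}\le\rho\,\E e^{\alpha R_{n-1}}+e^{\alpha(K+B)},
\]
and induction from $R_0=0$ gives $\E e^{\alpha R_n}\le C:=e^{\alpha(K+B)}/(1-\rho)$ for all $n$. By Markov's inequality, $\Prob(R_N\ge2\alpha^{-1}\log N)\le CN^{-2}$. These probabilities have a finite sum, so almost surely $R_N<2\alpha^{-1}\log N$ for all large $N$, by the Borel--Cantelli lemma.
\end{proof}

\end{document}
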